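# What a Tame LLM Cannot Count: First-Order Collapse in Exact Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which finite automata can be tracked by a causal softmax transformer that computes with exact real numbers. Our *tame transformers* have any depth, real weights, bounded queries and keys, and optional linear position biases. Their position-wise maps are arbitrary subanalytic functions, possibly discontinuous, and no margin is required of the output. We prove the *First-Order Collapse Theorem*: along any family of prompts $uw^nz$, all activations lie in one ordered field of sequences, so they cannot oscillate at any scale. Consequently, an automaton can be tracked exactly when its transfer matrices have spectrum in $\{0,1\}$, or equivalently when its basins are first-order definable. The regular languages recognized are exactly the star-free ones. With periodic positional encodings they are exactly the regular languages in $\mathsf{AC}^0$. In particular, PARITY is excluded unconditionally. The proof constructs a quasianalytic field that is closed under attention.

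## 1 Introduction

A language model computes with real vectors, yet often behaves as if it held a symbolic state. Wyss [1] proposed that tame geometry accounts for this. In that proposal, a model built from o-minimal functions collapses onto a finite, acyclic skeleton, which can be described both spectrally and logically. This raises a definite question: which finite symbolic systems can such a model carry?

Tameness of a single step does not answer it, since a recurrent network with a semialgebraic update can simulate every finite automaton. The answer has to depend on the architecture. For transformers there are answers under hard attention and under rounding. Exact softmax attention is harder, for two reasons. Its memory grows with the prompt, so no fixed first-order formula describes the computation. Also, normalization can turn an arbitrarily small signal into a bit. If a network could hide a term $(-1)^ne^{-n}$ behind a cancellation, it could count modulo two. Estimates and asymptotic expansions cannot exclude such terms.

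We show that they never occur. When a block of text is repeated $n$ times, each activation either vanishes for all large $n$ or has a nonzero leading term. This holds at every depth, and it survives division and exact equality tests. It gives a complete description of the possible skeletons, in spectral and in logical terms. We take the question from [1], but use none of the results there.

Section 2 defines the model. Section 3 states and proves the theorem, with one estimate deferred to Appendix A. Section 4 shows why the hypotheses are needed. Section 5 reviews earlier work, and Section 6 discusses consequences and open cases.

## 2 Preliminaries

### 2.1 Tame Transformers

Let $\mathcal X$ be a finite vocabulary. For $\sigma\in\mathcal X^*$ of length $n$, let $\sigma_{\le j}$ be its prefix of length $j$. The empty prefix serves as the beginning-of-sequence position. In a causal network the activation at position $j$ depends only on $\sigma_{\le j}$, so we regard an activation as a function $\mathcal X^*\to\mathbb R$.

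*Subanalytic* means definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. This includes every semialgebraic function.

**Definition 2.1 (Tame transformer).** The *tame features* form the smallest class of functions $\mathcal X^*\to\mathbb R$ with the following properties.

- **(T1) Tokens.** For $a\in\mathcal X$, the indicator that $\sigma$ ends in $a$ is tame.
- **(T2) Position-wise maps.** If $h_1,\dots,h_d$ are tame, so is $\Phi(h_1,\dots,h_d)$. Here $\Phi$ is any subanalytic function, or the logarithm extended by zero.
- **(T3) Delay.** If $h$ is tame, so is $\sigma\mapsto h(\sigma_{\le n-1})$, taken to be zero on the empty string.
- **(T4) Attention.** Let $q,k$ be tuples of tame features with values in a compact set $\mathcal M\subset\mathbb R^d$. Let $v$ be tame, let $A$ be real analytic near $\mathcal M\times\mathcal M$, and let $0<\gamma\le1$. Then the following is tame:
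$$\sigma\longmapsto\sum_{j=0}^n\gamma^{n-j}A\big(q(\sigma),k(\sigma_{\le j})\big)\,v(\sigma_{\le j}).$$

A *tame transformer* is a finite tuple of tame features. A language is *recognized* if it equals $\{\sigma:h(\sigma)>0\}$ for some tame $h$.

**Example 2.2 (Standard decoders).** A softmax head is a quotient of sums (T4) with $A(q,k)=e^{q\cdot k}$. The case $\gamma=1$ has no positional encoding, and $\gamma<1$ gives ALiBi [2].

Rule (T2) covers residual connections, ReLU, top-$k$ expert routing, and layer or RMS normalization with any $\varepsilon\ge0$. It also covers GELU and SiLU on bounded inputs. In a network built from these parts, all activations are bounded, by induction on depth. The compactness required in (T4) is therefore automatic.

Rules (T2) and (T3) add sliding-window attention with arbitrary rotary angles, and relative biases that are constant at large distances. The position $n$ is tame, so we may also use positional encodings that are subanalytic in $n$ and $\log n$.

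**Definition 2.3 (Skeleton).** Consider a finite deterministic automaton with initial state $s_0$, all of whose states are reachable. The *basin* of a state $s$ is $\{\sigma:s_0\cdot\sigma=s\}$. The *transfer matrix* $P_w$ of a word $w$ is the $0$–$1$ matrix of the map $s\mapsto s\cdot w$. The automaton is *tracked* if the indicators of its basins are tame. Equivalently, a subanalytic probe can read its state from some tame transformer.

**Definition 2.4 (Finite rank).** A *tame language model* consists of positive tame next-token probabilities. Let $\Pr(\sigma)$ be the probability that its output begins with $\sigma$. The model has *finite rank* if
$$\Pr(\sigma)=\alpha P_\sigma\beta,\qquad P_\sigma=P_{\sigma_1}\cdots P_{\sigma_n},$$
for real matrices $P_a$, a row $\alpha$ and a column $\beta$. This holds, for example, if its output is a finite hidden Markov process. We take a representation of least dimension, so the rows $\alpha P_u$ span and the columns $P_z\beta$ span.

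### 2.2 Classical Inputs

We use four known results.

- **(F1)** Every subanalytic function is given by finitely many terms, on pieces defined by sign conditions on terms. Terms are built from constants, field operations, roots and restricted analytic functions [3].
- **(F2)** The following properties of a language are equivalent: it is star-free; it is definable in $\mathrm{FO}[<]$; it is recognized by a finite aperiodic monoid [4, 5]. Aperiodic means that $g^{n+1}=g^n$ for each $g$ and all large $n$. On nonempty words, such a language is defined by a temporal formula built from letters, Boolean connectives, *previous* and *since*, evaluated at the last position [6].
- **(F3)** For a regular language with syntactic morphism $\eta$, the following are equivalent: it lies in $\mathsf{AC}^0$; it is definable in $\mathrm{FO}[<,\mathrm{MOD}]$; no set $\eta(\mathcal X^t)$ contains a nontrivial group [7].
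- **(F4)** A holomorphic function bounded by $Ce^{-c|t|}$, with $c>0$, on a sector of opening greater than $\pi$ is zero (Phragmén–Lindelöf).

## 3 The First-Order Collapse Theorem

Write $\log_0x=x$ and $\log_{i+1}x=\log\log_ix$. A *monomial* is a germ at $+\infty$ of the form
$$\mathfrak m(x)=e^{cx}\prod_{i=0}^r(\log_ix)^{a_i},\qquad c\in\mathbb R,\ a_i\in\mathbb Q.$$
We call $c$ its *rate*, and call $\mathfrak m$ *logarithmic* if $c=0$. It is *small* if it tends to zero, that is, if the first nonzero entry of $(c,a_0,\dots,a_r)$ is negative.

**Theorem 3.1 (First-Order Collapse).**

**(i) (Non-oscillation)** *For every tame feature $h$ and all words $u,w,z$, either $h(uw^nz)=0$ for all large $n$, or $h(uw^nz)\sim C\,\mathfrak m(n)$ for a monomial $\mathfrak m$ and a real $C\ne0$.*

**(ii) (Spectral rigidity)** *If a tame language model has finite rank, every $P_w$ has spectrum in $[0,1]$.*

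**(iii) (Characterization of skeletons)** *For an automaton as in Definition 2.3, the following are equivalent:*

- *(a) it is tracked by a tame transformer;*
- *(b) every $P_w$ has spectrum in $\{0,1\}$;*
- *(c) every basin is definable in $\mathrm{FO}[<]$.*

*A regular language is recognized by a tame transformer if and only if it is star-free. The constructions need only ALiBi softmax heads, ReLU networks, and the normalization $y\mapsto y/|y|$ of nonzero head outputs.*

The main work is the following statement about sequences.

**Proposition 3.2 (A field closed under attention).** *There is a set $\mathcal H$ of germs at infinity of real sequences with these properties.*

- **(H1)** *It contains the constants and the monomials. Each nonzero element is asymptotic to a nonzero constant times a monomial.*
- **(H2)** *It is closed under the maps in (T2) and under the shifts $n\mapsto n\pm1$.*
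- **(H3)** *Let $\mathcal M$ and $A$ be as in (T4), and let $q_n,k_n\in\mathcal M$. If $v$ and the coordinates of $q,k$ lie in $\mathcal H$, so does*
$$n\longmapsto\sum_{j=0}^nA(q_n,k_j)v_j.$$

*Strategy.* Summation produces divergent series, as the harmonic numbers already show. Division followed by summation produces iterated logarithms. We therefore treat the iterated logarithms as independent complex variables and require Borel summability in each. Section 3.1 shows that this forces leading terms. Section 3.2 shows that it survives summation with a free query. Section 3.3 deduces the theorem.

### 3.1 Summable Germs and Leading Terms

Fix $0<\delta<\pi/6$. Define
$$V=\{\rho e^{i\theta}:\rho\ge0,\ -\tfrac\pi2+2\delta\le\theta\le\tfrac\pi2+\delta\},$$
$$S_R=\mathbb C\setminus(R-V),\qquad \Omega_{R,N}=S_R\cup\{|\ell|>N\}.$$
The cone $V$ is convex. The set $S_R$ is a sector of opening $\pi+\delta$ that contains $(R,\infty)$, and $S_R+V\subset S_R$. The complement of $\Omega_{R,N}$ is convex and contains the disc of radius $\min(R/2,N)$ about $0$.

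The cone is tilted for a reason. For either sign of $c\neq0$, it has an interior ray along which $e^{ct}$ decays.

**Definition 3.3 (Summable function).** Let $\mathbb D_\varepsilon$ be the open disc of radius $\varepsilon$. A function $F(\ell,y)$ on $S_R^{r+1}\times\mathbb D_\varepsilon^s$ is *summable* if $F=\sum_{N\ge1}F_N$, where $F_N$ is holomorphic on $\Omega_{R,N}^{r+1}\times\mathbb D_\varepsilon^s$ and
$$\|F_N\|_\infty\le Ce^{-\kappa N}\qquad\text{for some }C,\kappa>0.$$

We freely increase $R$, decrease $\varepsilon$, and add unused variables. Replacing $\Omega_{R,N}$ by $\Omega_{R,LN}$, for a fixed integer $L\geq1$, gives the same class after reindexing. Each $F_N$ is bounded, so it extends holomorphically to $\ell_i=\infty$. The definition adapts Tougeron's description of summable series [8].

**Lemma 3.4 (Division and substitution).**

*(a) If $F$ is summable, then $F=F|_{\ell_i=\infty}+G/\ell_i$ and $F=F|_{y_j=0}+y_jG'$. The restrictions and $G,G'$ are summable on the same domain as $F$.*

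*(b) If $F(\ell,y,p)$ and the tuple $G(\ell,y)$ are summable and $G(\infty,0)=0$, then $F(\ell,y,G(\ell,y))$ is summable.*

*Proof.* The Schwarz lemma gives
$$\big|F_N-F_N|_{\ell_i=\infty}\big|\le\frac{2N\|F_N\|_\infty}{|\ell_i|},\qquad \big|F_N-F_N|_{y_j=0}\big|\le\frac{2|y_j|\,\|F_N\|_\infty}{\varepsilon}.$$
The first bound is trivial when $|\ell_i|\le N$. Summing over $N$ proves (a).

For (b), write $F^N,G^N$ for the partial sums. The same bounds give
$$|G^N|\le|G^N(\infty,0)|+C\Big(\sum_i|\ell_i|^{-1}+|y|\Big)\quad\text{for }\ell\in\Omega_{R,N}^{r+1}.$$
Increase $R$ and shrink the $y$-discs. For all large $N$, the values of $G^N$ then lie in half the $p$-polydisc. There the $F^N$ are uniformly Lipschitz in $p$, by Cauchy's estimate. Hence $E^N=F^N(\ell,y,G^N)$ satisfies $|E^N-E^{N-1}|\le Ce^{-\kappa N}$ for $\ell\in\Omega_{R,N}^{r+1}$. The telescoping series proves (b). ∎

In particular, summable functions form an algebra. They can also be substituted into any function that is holomorphic near their values at $(\infty,0)$.

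**Definition 3.5 (Summable germ).** Let $\mathcal O$ consist of the complex-valued germs, as $x\to+\infty$,
$$F\big(x,\log x,\dots,\log_rx;\ \mathfrak m_1(x),\dots,\mathfrak m_s(x)\big),$$
where $F$ is summable and the $\mathfrak m_j$ are small monomials. Let $\mathcal K_\delta$ consist of the products $\mathfrak mf$, where $\mathfrak m$ is a monomial and $f\in\mathcal O$.

Every element of $\mathcal O$ has a finite limit. The set $\mathcal K_\delta$ is a ring: to add two elements, factor out the larger monomial.

**Lemma 3.6 (Leading terms).** *Every nonzero $f\in\mathcal K_\delta$ equals $\mathfrak mU$, where $\mathfrak m$ is a monomial, $U\in\mathcal O$ and $U(\infty)\ne0$.*

*Proof.* We may assume $f\in\mathcal O$. Fix $r$. Let $\mathcal O_i$ consist of the germs for which $F$ does not involve $\ell_0,\dots,\ell_{i-1}$ and each $\mathfrak m_j$ is a product of powers of $\log_ix,\dots,\log_rx$. Thus $\mathcal O_{r+1}=\mathbb C$. We first prove the claim for $\mathcal O_i$ by downward induction, with $U\in\mathcal O_i$ and with $\mathfrak m$ such a product.

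**Step 1: Expansion.** Let $f\in\mathcal O_i$. Let $y'$ be the variables whose monomials involve $\log_ix$. In these monomials its exponents are negative, say $-b_j$. Let $D$ be a common denominator of the $b_j$.

Apply Lemma 3.4(a) repeatedly in $1/\ell_i$ and $y'$. For each $B$ we obtain
$$f=\sum_{b\in D^{-1}\mathbb N,\ b\le B}(\log_ix)^{-b}f_b+\sum_\nu\mathfrak n_\nu g_\nu.\tag{1}$$
Each $f_b$ is independent of $B$, and is an element of $\mathcal O_{i+1}$ times a product of powers of the later logarithms. The second sum is finite, $g_\nu\in\mathcal O_i$, and $\mathfrak n_\nu$ is a product of powers of $\log_ix,\dots,\log_rx$ whose first exponent is less than $-B$.

**Step 2: Some coefficient is nonzero.** Take the least $b$ with $f_b\ne0$ and put $B=b$. By induction $f_b=\mathfrak mU$. Factor $(\log_ix)^{-b}\mathfrak m$ out of (1). What remains is $U$ plus small monomials times elements of $\mathcal O_i$, as required.

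**Step 3: All coefficients vanish.** We show that $f=0$. Lemma 3.4(a) does not shrink the domain, so all $f_b$ are analytic on one interval $(x_0,\infty)$, on which the formula for $f$ is valid. They therefore vanish on that whole interval.

Fix $x>x_0$ and put $T=\log_ix$. In the formula for $f(x)$, replace $\ell_i$ by a complex variable $t$ and $y_j'$ by $\mathfrak m_j(x)(t/T)^{-b_j}$. Keep the other arguments fixed. This gives $g(t)=\sum_Ng_N(t)$, holomorphic on $S_R\cap\{|t|>T\}$ and continuous at $T$, with $g(T)=f(x)$.

Each $g_N$ is a power series in $\zeta=t^{-1/D}$, bounded by $\|F_N\|_\infty$ on the disc of radius $\rho_N=(N+T)^{-1/D}$. Its Taylor remainder of order $k$ is at most
$$(k+2)\,\|F_N\|_\infty\,(2|\zeta|/\rho_N)^k$$
on the whole domain of $g$. For $|\zeta|\le\rho_N/2$ this follows by summing the tail. Otherwise, bound $g_N$ and its first $k$ terms separately.

The coefficients of $\zeta^j$ in the $g_N$ add up to $f_{j/D}(x)=0$. So $g$ is the sum of the remainders, and for all $k\ge1$,
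$$|g(t)|\le C(k+2)2^k|t|^{-k/D}\sum_Ne^{-\kappa N}(N+T)^{k/D}\le(C'k/|t|)^{k/D}.$$
Taking $k=\lfloor|t|/(eC')\rfloor$ shows that $g$ decays exponentially on $S_{R'}$ for large $R'$. By (F4) it vanishes there. Continuation along the real axis gives $f(x)=g(T)=0$. This completes the induction.

**Step 4: Exponentials.** For general $f\in\mathcal O$, expand in the variables whose monomials have negative rate. This gives (1) with $e^{-bx}$ in place of $(\log_ix)^{-b}$. Now $b$ runs through a set with finitely many elements in each bounded interval, and $f_b$ is a logarithmic monomial times an element of $\mathcal O_0$.

If some $f_b$ is nonzero, Step 2 applies. Otherwise they all vanish on a common interval, as in Step 3. Then $f=0$, because the Taylor series in the disc variables converges absolutely. ∎

**Interpretation.** A germ whose whole expansion cancels is exactly zero. Nothing is left for a normalization layer to amplify.

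### 3.2 Closure under Attention

The query must stay free while the keys are summed. We therefore allow further disc variables $p$ and consider
$$f(x,p)=\mathfrak m(x)\,F\big(x,\dots,\log_rx;\ \mathfrak m_1(x),\dots,\mathfrak m_s(x),\ p\big)\tag{2}$$
for $x>x_0$ and $|p|<\varepsilon$. Germs of this form again make up a ring.

Let $\mathcal L$ be the subring in which $\mathfrak m$ and all $\mathfrak m_j$ are logarithmic. With principal logarithms, an element of $e^{cx}\mathcal L$ extends holomorphically to $S_{R'}$ for large $R'$. There it is $O(|e^{cx}|\,|x|^C)$. We suppress $p$ where possible.

**Lemma 3.7 (Averaging).** *Let $f$ be as in (2), and let $c$ be the rate of $\mathfrak m$. Each of the following germs has the form (2).*

*(a) $\int f(x+t)\,d\nu(t)$, where $\nu$ is a measure on $[-1,\infty)$ with $\int|e^{ct}|e^{\kappa|t|}\,d|\nu|<\infty$ for some $\kappa>0$.*

*(b) The same integral under the same condition, where $\nu$ is carried by an interior ray of $V$ and $f\in e^{cx}\mathcal L$.*

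*(c) $\int_0^\infty f(xe^t)e^t\,dt$, where $f\in\mathcal L$ and the exponent of $x$ in $\mathfrak m$ is less than $-1$.*

The measures may have complex densities. The proof is in Appendix A.

**Lemma 3.8 (Primitives).** *Every $h\in e^{cx}\mathcal L$ has a primitive with respect to $x$ in $e^{cx}\mathcal L$.*

*Proof.* If $c\ne0$, take $-\int_0^{\infty\omega}h(x+t)\,dt$, where $\omega=1$ for $c<0$ and $\omega=e^{i(\pi+\delta)/2}$ for $c>0$. Lemma 3.7(b) applies.

For $c=0$, use induction on the length of the list $x,\log x,\dots,\log_rx$ used in (2). If the list is empty, then $h=F(p)$ has the primitive $xF(p)$. Otherwise expand as in (1) with $i=0$. This writes $h$ as a finite sum of terms of two kinds.

A term $f$ of the first kind has exponent of $x$ less than $-1$. Its primitive $-x\int_0^\infty f(xe^t)e^t\,dt$ lies in $\mathcal L$ by Lemma 3.7(c).

A term of the second kind is $x^bh_b(\log x)$. Here $b\ge-1$ is rational, and $h_b\in\mathcal L$ uses a shorter list. The function $e^{(b+1)t}h_b(t)$ has a primitive $e^{(b+1)t}H_b(t)$ with $H_b\in\mathcal L$. This follows from the first paragraph if $b>-1$, and from induction if $b=-1$. Then $x^{b+1}H_b(\log x)\in\mathcal L$ is the required primitive. ∎

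**Lemma 3.9 (Sums).** *Let $f$ be as in (2), and suppose the rate $c$ of $\mathfrak m$ satisfies $c\tan3\delta<2\pi$. Then there is $g$ of the form (2) such that*
$$g(n,p)-g(n-1,p)=f(n,p)$$
*for all large integers $n$ and all $p$ in a fixed polydisc.*

*Proof.* Expand in the variables whose monomials have negative rate. This writes $f$ as a finite sum of terms whose prefactor has negative rate, and terms $h\in e^{c'x}\mathcal L$ with $0\le c'\le c$.

For a term $f$ of the first kind, take $g(x)=-\sum_{t\ge1}f(x+t)$ and apply Lemma 3.7(a).

For a term $h$ of the second kind we use the Abel–Plana formula with one ray tilted. Put $\omega=e^{-i(\pi/2-3\delta)}$ and
$$E(x)=\int_0^{i\infty}\frac{h(x+t)}{1+e^{-2\pi it}}\,dt+\int_0^{\omega\infty}\frac{h(x+t)}{1+e^{2\pi it}}\,dt.$$
Both rays are interior to $V$. The integrands decay exponentially, because $c'\sin3\delta<2\pi\cos3\delta$. By Lemma 3.7(b), $E$ has the form (2).

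Let $\chi_\pm(t)=(1-e^{\mp2\pi it})^{-1}$. Then $\chi_++\chi_-=1$, and $\chi_+$ has residue $1/(2\pi i)$ at each integer. Let $C_+$ and $C_-$ be the upper and lower semicircles from $n-\frac12$ to $n+\frac12$. The residue theorem gives
$$h(n)=\int_{n-1/2}^{n+1/2}h-\int_{C_+}h\chi_+-\int_{C_-}h\chi_-.$$
Push $C_+$ to infinity in the direction $i$, and $C_-$ in the direction $\omega$. This yields
$$h(n)=\int_{n-1/2}^{n+1/2}h+E(n+\tfrac12)-E(n-\tfrac12).$$
Let $H$ be the primitive from Lemma 3.8, and take $g(x)=(H+E)(x+\frac12)$. The shift preserves the form (2), by Lemma 3.7(a) with a point mass. ∎

*Proof of Proposition 3.2.* Let $\mathcal H$ consist of the real sequences that, **for every sufficiently small $\delta$**, agree eventually with an element of $\mathcal K_\delta$. Lemma 3.6 gives (H1). In particular, each element has an eventual sign, and each bounded element is represented in $\mathcal O$.

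For (H2), write a nonzero element as $\mathfrak mU$. By Lemma 3.4(b), its inverse lies in $\mathcal K_\delta$. If the element is positive, then $U(\infty)>0$, and its roots and logarithm also lie in $\mathcal K_\delta$. Here we use that $\log\mathfrak m$ is a linear combination of monomials.

A tuple of elements is eventually inside, or eventually outside, the cube on which a restricted analytic function is supported. In the first case Lemma 3.4(b) applies, and in the second the value is zero. So every term in (F1) preserves $\mathcal H$, and every sign condition on terms is eventually constant. Hence subanalytic maps preserve $\mathcal H$. Shifts are covered by Lemma 3.7(a).

For (H3), we may assume that $v$ is not eventually zero. Let $c$ be the rate of its leading monomial, which does not depend on $\delta$. Take any sufficiently small $\delta$ with $c\tan3\delta<2\pi$.

The sequences $q$ and $k$ have limits in $\mathcal M$. By Lemma 3.4(b),
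$$f(x,p)=v(x)\,A(q_\infty+p,\,k(x))$$
has the form (2), with a prefactor of rate $c$. Let $g$ be given by Lemma 3.9, and put $p_n=q_n-q_\infty$. For a fixed large $j_0$ and all large $n$,
$$\sum_{j=0}^nA(q_n,k_j)v_j=\sum_{j=0}^{j_0}A(q_n,k_j)v_j+g(n,p_n)-g(j_0,p_n).$$
By Lemma 3.4(b), each term on the right is represented in $\mathcal K_\delta$. The left side is real, so it lies in $\mathcal H$. ∎

### 3.3 From Tameness to Spectrum and Logic

*Proof of Theorem 3.1(i).* We show by induction on $h$ that $n\mapsto h(uw^nz)$ lies in $\mathcal H$, simultaneously for all $u,w,z$. We may assume $w$ is nonempty.

Rule (T1) gives eventually constant sequences, and (T2) follows from (H2). Rule (T3) either shortens $z$, or replaces $uw^n$ by $uw^{n-1}w'$ for a fixed prefix $w'$ of $w$. The induction hypothesis and a shift cover both cases.

For (T4), put $q_n=q(uw^nz)$. The prefixes of $uw^nz$ fall into three groups:

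- the proper prefixes of $u$;
- the words $uw^jw'$, with $0\le j<n$ and $w'$ a proper prefix of $w$, possibly empty;
- the words $uw^nz'$, with $z'$ a prefix of $z$.

The first and third groups give a fixed number of terms, each in $\mathcal H$ by (H2). For each $w'$, the second group gives a constant times
$$\gamma^{|w|n}\sum_{j<n}A\big(q_n,k(uw^jw')\big)\,\gamma^{-|w|j}\,v(uw^jw').$$
This lies in $\mathcal H$ by (H3), after adding and subtracting the term $j=n$. Now (H1) gives the claim. ∎

*Proof of Theorem 3.1(ii).* The powers of $P_w$ are bounded, by minimality and because $0\le\Pr\le1$. So its eigenvalues have modulus at most $1$.

Suppose $\mu\notin[0,\infty)$ is an eigenvalue. Factor the minimal polynomial of $P_w$ as $m_\mu Q$, where $m_\mu$ is the minimal polynomial of $\mu$ over $\mathbb R$. Then $Q(P_w)\ne0$. We can therefore choose $u,z$ such that
$$e_n=\alpha P_uP_w^n\,Q(P_w)P_z\beta$$
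has $e_0\ne0$. This sequence satisfies the recurrence given by $m_\mu$. Thus $e_n=\operatorname{Re}(C\mu^n)$ for some $C\neq0$, and it changes sign infinitely often.

On the other hand, $e_n/\Pr(uw^n)$ is a fixed linear combination of ratios $\Pr(uw^nw^jz)/\Pr(uw^n)$. Each ratio is a fixed finite product of next-token probabilities. So $e_n/\Pr(uw^n)$ lies in $\mathcal H$ and has an eventual sign, a contradiction. ∎

*Proof of Theorem 3.1(iii).* The nonzero eigenvalues of $P_w$ are the roots of unity that come from the cycles of $s\mapsto s\cdot w$. So (b) says that no word has a cycle longer than one, that is, the transition monoid is aperiodic.

By (i), a tame indicator is eventually constant along $uw^n$. Since every state is reachable, (a) implies (b). By (F2), (b) implies (c).

Similarly, if a regular language is recognized, membership of $uw^nz$ is eventually constant for all $u,w,z$. Finitely many contexts $(u,z)$ separate the elements of its syntactic monoid. That monoid is therefore aperiodic, and the language is star-free.

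For the converses, it suffices by (F2) to compute every temporal formula. We declare all formulas false at position $0$. The empty word can be treated separately, since (T1) detects it. Letters and Boolean connectives need only ReLU networks.

For "$\varphi$ since $\psi$", put $b_j=1$ if $\psi$ holds at $j$, $b_j=-1$ if neither formula holds, and $b_j=0$ otherwise. Then $b_0=-1$, and the formula holds exactly when the last nonzero $b_j$ is $1$. In the sum $\sum_{j\le n}2^{j-n}b_j$, that term strictly outweighs all earlier terms together. So a head with $\gamma=\frac12$ and zero content scores has nonzero output. Normalizing the output gives the truth value.

The operator *previous* is (T3), but an ordinary head also suffices. Encode the truth values as $b_j=\pm1$, and let $\bar b$ be their average with $\gamma=\frac18$. Then $|\bar b-b_n|\ge\frac7{32}$ if $b_{n-1}\ne b_n$, and $|\bar b-b_n|\le\frac1{28}$ otherwise. A ReLU network recovers $b_{n-1}$. ∎

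### 3.4 Consequences of the Main Theorem

Call a transformer *periodically tame* if it may also use the indicators of $n\bmod d$, for some fixed $d$. This covers chunked attention, and sinusoidal or rotary encodings with angles in $2\pi\mathbb Q$.

**Corollary 3.10 (Periodic encodings).** *A regular language is recognized by a periodically tame transformer if and only if it lies in $\mathsf{AC}^0$. In particular, no such transformer recognizes PARITY or the word problem of any nontrivial finite group.*

*Proof.* The proof of (i) still applies when $d$ divides $|w|$. Suppose that $\eta(\mathcal X^t)$ contains a group with identity $e$, and let $g$ belong to that group. Then $g=ge^{d-1}=\eta(w)$ for some $w$ of length $dt$. As in the proof of (iii), the powers of $g$ are eventually constant. Hence $g=e$, and (F3) applies.

Conversely, a sentence of $\mathrm{FO}[<,\mathrm{MOD}]$ is a sentence of $\mathrm{FO}[<]$ over the alphabet $\mathcal X\times\mathbb Z/d$, for some $d$. The construction in (iii) computes it.

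For PARITY, and for a word problem written over all the group elements, $\eta(\mathcal X)$ is itself a nontrivial group. ∎

**Corollary 3.11 (Collapse under repetition).** *For every $K$, the first $K$ tokens that a tame language model generates greedily from $uw^nz$ are eventually independent of $n$. Hence a chain of thought of bounded length yields no new regular languages.*

*Proof.* Break ties in a fixed order. The indicator that a given token is chosen is then tame, so it is eventually constant along $uw^nz$. Append the chosen token to $z$ and repeat. The final decision is eventually constant, and the argument for (iii) applies. ∎

## 4 Limits of the Theorem

**Example 4.1 (Compactness is needed).** On the input $a^n$, use the query $(n,1)$ and the keys $(4j,-4j^2)$, as in the parabolic lookup of [9]. The softmax weights are proportional to $e^{-(2j-n)^2}$. Averaging $j$ and $j^2$ gives the mean of $(2j-n)^2$. This mean is at least $1$ for odd $n$. For even $n$ it is at most $8\sum_{i\ge1}i^2e^{-4i^2}<\frac16$. So unbounded queries and keys recognize $(aa)^*$.

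**Example 4.2 (Softness is needed).** Put $q_n=2/(n+2)$ and $k_j=1/(j+1)$, both bounded. Average-hard attention with scores $2q_nk_j-k_j^2$ returns $\min_j(q_n-k_j)^2$ from the averages of $k_j$ and $k_j^2$. This minimum vanishes exactly when $n$ is even. So in the present model, average-hard attention recognizes a language that softmax cannot recognize at any depth or fixed temperature.

**Example 4.3 (One loop and the causal mask are needed).** The number of prefixes with exactly twice as many $a$'s as $b$'s is a tame feature. On $a^nb^n$, with $n\ge1$, it equals $2$ for even $n$ and $1$ for odd $n$. So (i) fails for two growing blocks. Without the mask, one block is enough, since position $j$ can test whether $2j=n$.

## 5 Related Work

### 5.1 Discretized Transformers

Yang, Chiang and Angluin [10] showed that masked unique-hard attention recognizes exactly the star-free languages. Like them, we pass through temporal logic for the constructive direction. Upper bounds within the star-free languages are also known for softmax in finite precision [11, 12], including linear biases [13]. Those arguments use the finiteness of the set of activations.

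The $\mathsf{TC}^0$ bound for logarithmic precision [14] excludes nonsolvable groups only conditionally, and says nothing about PARITY. Our upper bound needs neither rounding nor a complexity assumption.

### 5.2 Real-Valued Transformers

Hahn's sensitivity bound [15] needs Lipschitz layers and a margin. Chiang and Cholak [16] showed that vanishing margins and exact normalization evade it, and we use their amplification idea. Yang, Strobl, Chiang and Angluin [9] use linearly increasing scores to select the latest position. Convergence on repeated inputs is studied in [17], but convergence does not determine the sign of a quantity that tends to zero.

Without a margin, PARITY has been excluded for one layer [18], and for unmasked average-hard attention without positions [19]. The latter paper highlights the question whether softmax can capture average-hard attention. Example 4.2 gives a negative answer for our model.

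Dooley et al. [20] bound the VC dimension of real-valued transformers and deduce that inexpressible languages exist. They note that no particular inexpressible task was known for many layers. A later paper [21] shows that some computable language is inexpressible. Both allow arbitrary positional encodings, which we do not. For our class, we obtain explicit tasks and a complete classification of the regular ones.

### 5.3 O-Minimality and Summability

Series like those in Definition 3.3 come from Tougeron [8]. They underlie the o-minimal structures of van den Dries and Speissegger [22] and of Rolin, Servi and Speissegger [23]. Step 3 of Lemma 3.6 is a form of Watson's uniqueness argument, and the tilted sector corresponds to lateral Borel summation. Ordered fields of sequences were studied by Boshernitzan [24].

The additional ingredient here is (H3). One field is closed under subanalytic maps and under sums whose summand depends analytically on the endpoint.

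## 6 Discussion

**The shape of a skeleton.** Wyss [1] describes the symbolic skeleton as an acyclic graph. For tame transformers the exact condition is weaker. Cycles are allowed, as in a switch that is turned on and off. What is forbidden is a word whose repetition moves the state around a nontrivial cycle.

**What precision buys.** A tame transformer can compute majorities, compare counts and detect exponentially small differences. Even so, it recognizes no regular language beyond those of masked unique-hard attention. Its failure on parity at large lengths cannot be repaired by more precision, width or depth.

**What remains open.** The theorem gives no effective bound on the number of repetitions after which signs stabilize. It does not cover global rotary attention with angles outside $2\pi\mathbb Q$, where activations do oscillate. Nor does it cover scores multiplied by $\log n$. We leave open whether either mechanism can recognize PARITY.

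## Appendix A: Translations and Dilations of Summable Germs

We prove Lemma 3.7 by lifting $x\mapsto x+t$ and $x\mapsto xe^t$ to the independent variables $\ell_0,\dots,\ell_r$. The resulting germ uses the same monomials as $f$.

**Step 1: One translation.** Let $W$ be an interior ray of $V$ and let $B\ge0$. Choose $0<\theta<\pi/2$ such that all directions within $\theta$ of $W$ lie in $V$. We claim that the following holds for large $R'$. If $\operatorname{dist}(t,W)\le B$, $M\ge2(N+|t|)$ and $\ell\in\Omega_{R',M}$, then
$$\ell+t\in\Omega_{R,N},\qquad 1+t/\ell\notin(-\infty,0],\qquad |1+t/\ell|\ge\tfrac12\sin\theta.\tag{3}$$

If $|\ell|>M$, then $|t/\ell|\le\frac12$ and (3) is clear. Otherwise $\ell\in S_{R'}$. Write $t=w+b$ with $w\in W$ and $|b|\le B$, and take $R'-R\ge2B$. For $0\le s\le1$,
$$\ell+st=(\ell-R'+R)+sw+(R'-R+sb)\in S_R+V+V\subset S_R.$$
Since $0\notin S_R$, this gives the first two assertions. Also $-\ell\notin V$, so $|\ell+w|\ge|\ell|\sin\theta$. As $|\ell|\ge R'/2$, we have $B\le\frac12|\ell|\sin\theta$ for large $R'$. This gives the third.

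It follows that $t'=\log(1+t/\ell)$ is holomorphic in $\ell$, and
$$\operatorname{dist}(t',[0,\infty))\le B',\qquad |t'|\le B'+\log(1+|t|),\tag{4}$$
where $B'=\pi+\log(2/\sin\theta)$.

**Step 2: Iteration.** In cases (a) and (b), put
$$t_0=t,\qquad t_{i+1}=\log(1+t_i/\ell_i),\qquad \Psi_t(\ell)_i=\ell_i+t_i.$$
In case (c), put $\Psi_t(\ell)_0=\ell_0e^t$ and $t_1=t$, and use the same formulas for $i\ge1$. Dilation by $e^t\ge1$ preserves $\Omega_{R,N}$, because its complement is convex and contains $0$.

By (4), Step 1 applies at each later level with $W=[0,\infty)$, and $|t_i|\le C+|t|$. So there are fixed $R'$ and $L$ such that, whenever $N\ge1$, $J\geq0$ and $|t|<J+1$,
$$\Psi_t:\ \Omega_{R',L(N+J)}^{r+1}\longrightarrow\Omega_{R,N}^{r+1}$$
is holomorphic. At $\ell=(x,\dots,\log_rx)$, it returns the iterated logarithms of $x+t$, or of $xe^t$ in case (c).

**Step 3: Monomials.** The substitution multiplies a monomial $\mathfrak n$ with exponents $(c',a_0,\dots,a_r)$ by
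$$\mu_t^{\mathfrak n}(\ell)=\exp\Big(c't+\sum_ia_it_{i+1}\Big).$$
By (4), its modulus is at most $C|e^{c't}|(1+|t|)^C$ in cases (a) and (b). In case (c), where $c'=0$, it is at most $Ce^{a_0t}(1+t)^C$.

For the small monomials $\mathfrak m_j$, this multiplier is bounded uniformly in $t$ and $\ell$. A negative rate occurs only in case (a), where $t\ge-1$ is real, so the bound above suffices. If $\mathfrak m_j$ is logarithmic, let $a_i<0$ be its first nonzero exponent. Then
$$\log|\mu_t^{\mathfrak m_j}|\le a_i\operatorname{Re}t_{i+1}+C\log(2+|t_{i+1}|).$$
This is bounded above, because $\operatorname{Re}t_{i+1}\ge|t_{i+1}|-C$.

**Step 4: Assembly.** Shrink the $y$-discs so that each $y_j\mu_t^{\mathfrak m_j}$ stays in its original disc. For $N\ge1$ and $J\ge0$, put
$$G_{N,J}(\ell,y,p)=\int_{J\le|t|<J+1}\mu_t^{\mathfrak m}(\ell)\,F_N\Big(\Psi_t(\ell);\ \big(y_j\mu_t^{\mathfrak m_j}(\ell)\big)_j,\ p\Big)\,d\nu(t),$$
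where $d\nu=e^t\,dt$ in case (c).

This function is holomorphic for $\ell\in\Omega_{R',L(N+J)}^{r+1}$. By Step 3 and the hypotheses of the lemma, it is bounded by $Ce^{-\kappa'(N+J)}$ for some $\kappa'>0$. Grouping the terms by the value of $N+J$ shows that $G=\sum G_{N,J}$ is summable. The required integral is (2) with $G$ in place of $F$. ∎
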